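\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pert}{\mathcal{P}}
\newcommand{\Mom}{\mathsf{M}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tow}{tow}

\begin{document}

\title{Converse Theorems for Lexicographic Ranking Supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lexicographic ranking supermartingales (LexRSMs) certify almost-sure
termination of probabilistic programs. We ask when they exist and how many
components they need, and we answer in terms of moments of $\Log_kT$, the
$k$-fold logarithm of the runtime, bounded uniformly over schedulers. First, we
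introduce fractional LexRSMs, in which the ranking component of a step may
depend on its outcome and be drawn at random. They are sound, and for $d\geq2$
every program for which $\Log_{d-1}T$ has a finite moment of order greater than
$2$ has one with $d$ components. Second, for programs that store each sample
before using it, an ordinary LexRSM with $d$ components exists if
$\Log_{d-1}T$ has finite mean under small adversarial perturbations of the
probabilities. This condition exactly characterizes the existence of robust
LexRSMs that obey a growth bound. Neither the exponent $2$ nor the exponent $1$
can be lowered. Third, if such a program has no nondeterminism, then robust
termination from a given initial distribution already yields a two-dimensional
LexRSM on an almost-sure invariant. Our certificates are measurable functions
with state-dependent levels, and they need not be linear.
\end{abstract}

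\section{Introduction}\label{sec:intro}

A probabilistic program (PP) is an imperative program that can draw random
samples. It may also contain nondeterministic choices, which are resolved by a
scheduler. The program terminates \emph{almost surely (a.s.)} if its runtime
$T$ is finite with probability $1$, for every input and every scheduler.

The standard certificates of a.s.\ termination are \emph{ranking
supermartingales (RSMs)}~\cite{BG05,CS13} and their lexicographic
extension~\cite{ACN18}. A \emph{LexRSM} maps program states to vectors
$(\eta_1,\dots,\eta_d)$. Every step from a state $s$ to a random successor $s'$
has a \emph{level} $i\in\{1,\dots,d\}$, and two conditions are imposed:
\begin{enumerate}
\item \emph{ranking:} $\E[\eta_i(s')]\leq\eta_i(s)-1$, and
$\E[\eta_j(s')]\leq\eta_j(s)$ for all $j<i$;
\item \emph{non-negativity:} $\eta_j\geq0$ for all $j$.
\end{enumerate}
Chatterjee et al.~\cite{CGNZZ21} observed that non-negativity rules out linear
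certificates for some simple programs, and they showed how it can be weakened
soundly. Further weakenings followed~\cite{TZWL24,TQZ26}.

These soundness results leave the converse question open. \emph{Which programs
have a lexicographic certificate at all, and of what dimension?} For $d=1$ the
answer is classical: an RSM exists exactly when the worst-case expected runtime
is finite~\cite{Foster53,BG05,FC19}. We give counterparts of this fact for
$d\geq2$.

\begin{figure}[t]
\centering
\begin{minipage}[t]{0.44\textwidth}
\begin{tabbing}
\quad\=\kill
\textbf{while} $x\geq1$ \textbf{do}\\
\>\textbf{if prob}$(1/2)$ \textbf{then} $x:=x+1$\\
\>\textbf{else} $x:=x-1$ \textbf{fi}\\
\textbf{od}
\end{tabbing}
\centering (a)
\end{minipage}\hfill
\begin{minipage}[t]{0.48\textwidth}
\begin{tabbing}
\quad\=\kill
\textbf{while} $x>0$ \textbf{do}\\
\>choose $\delta\in[4^{-x},1]$;\\
\>\textbf{if prob}$(1/3)$ \textbf{then} $x:=x+\delta$\\
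\>\textbf{else} $x:=x-\delta$ \textbf{fi od}
\end{tabbing}
\centering (b)
\end{minipage}
\caption{Two a.s.\ terminating programs with no RSM. In (a), $x$ is an integer.
In (b), the scheduler chooses $\delta$. In this section, one iteration counts
as one step.}
\label{fig:intro}
\end{figure}

The symmetric random walk in Figure~\ref{fig:intro}(a) has no LexRSM of any
dimension (Example~\ref{ex:walk}). The obstacle is that each step must be
assigned wholly to one component. The function $8\sqrt{x}$ falls in expectation
by at least $x^{-3/2}$, so it can pay for that \emph{fraction} of a step. If the
step has level $1$ with probability $x^{-3/2}$ and level $2$ otherwise, then
$(8\sqrt{x},2x^{3/2})$ is a certificate in the sense of
Definition~\ref{def:flex} below.

The gambler in Figure~\ref{fig:intro}(b) can reach $x=n$ with probability of
order $2^{-n}$ and then play for at least $4^{n-1}$ steps, so there is no RSM.
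Although the program has a single loop, it has the ordinary LexRSM
$(12x+12,\,6\cdot4^x)$. Stakes $\delta\geq1/4$ get level $1$ and smaller stakes
get level $2$. Here the gambler loses even if the coin is slightly changed in
his favour, and this slack makes fractions unnecessary.

We show that both examples are instances of general laws. Write $\Log_k$ for
the $k$-fold iterate of $x\mapsto\ln(1+x)$. A moment of the runtime is called
\emph{finite} if, from each state, its supremum over all schedulers is finite.

\smallskip\noindent{\em Contribution: Fractional LexRSMs.}
We allow the level of a step to depend on its outcome and on an independent
random seed. The components remain functions of the current state. The
resulting rule is sound. If $d\geq2$ and $\E[(\Log_{d-1}T)^\alpha]$ is finite
for some $\alpha>2$, then a fractional LexRSM of dimension $d$ exists
(Theorem~\ref{thm:frac}). This holds for real-valued variables, arbitrary
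distributions and arbitrary nondeterminism. It fails for every $\alpha<2$, and
without a moment assumption no dimension suffices
(Theorem~\ref{thm:fraclower}).

\smallskip\noindent{\em Contribution: Ordinary LexRSMs for Robust Programs.}
We let an adversary increase probabilities by a factor of at most $1+\eps$ in
each step. The existence results below assume that samples are stored before
use, which a simple rewriting ensures (Section~\ref{sec:programs}).
\begin{enumerate}
\item $\E[\Log_{d-1}T]$ is finite under such perturbations, for some $\eps>0$,
\emph{if and only if} there is an ordinary $d$-dimensional LexRSM that
tolerates perturbations and whose $j$-th component is at most $(j-1)$-fold
exponential in the first (Theorem~\ref{thm:robust}).
\item Without nondeterminism, no moment assumption is needed. If termination
from a given initial distribution survives small changes of the probabilities,
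then two components suffice on an almost-sure invariant
(Theorem~\ref{thm:chains}).
\item With nondeterminism, item 1 is sharp already for linear programs and for
\emph{every} sign convention. A moment of order $\alpha<1$ does not guarantee
$d$ components. Moreover, one robustly terminating program violates the ranking
condition for every choice of finitely many components
(Theorem~\ref{thm:lower}).
\end{enumerate}
Thus, in the worst case, each component is worth one logarithm. These are
existence results for measurable certificates with state-dependent levels. They
do not give linear certificates or a synthesis algorithm.

\smallskip\noindent{\em Related work.}
Complete rules for a.s.\ termination are known for other certificates. Majumdar
and Sathiyanarayana~\cite{MS25}, building on~\cite{MSZ78,MMKK18}, combine a
supermartingale with a variant that falls with positive probability. Complete
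certificates for $\omega$-regular properties are studied in~\cite{AGIR26}, and
Kura and Unno~\cite{KU25} compare the strength of several certificates,
including lexicographic ones. We know of no earlier result that derives a
lexicographic certificate of prescribed dimension $d\geq2$ from a moment of the
runtime or from robustness.

Several of our tools are classical. Links between passage-time moments and
state-dependent drift are developed in~\cite{AI99,DFMS04}. Concave functions
have been used to turn variance into drift since~\cite{Lamperti60}, and
fractional powers also occur in the soundness proof of~\cite{TQZ26}.
Exponentiating a supermartingale with small increments is the method
of~\cite{Hajek82}. When the level is independent of the outcome, the components
of a fractional LexRSM resemble the almost supermartingales of Robbins and
Siegmund~\cite{RS71}. For coins, our perturbations are those of Santha and
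Vazirani~\cite{SV86}. Converse theorems for robustly stable systems have a
long history in control theory~\cite{LSW96}.

\smallskip\noindent{\em Paper organization.}
Sections~\ref{sec:prelim}--\ref{sec:robust} treat general Markov decision
processes. After the preliminaries, they cover fractional LexRSMs
(Section~\ref{sec:frac}) and ordinary ones (Section~\ref{sec:robust}).
Section~\ref{sec:programs} applies the results to programs, and
Section~\ref{sec:lower} proves the lower bounds for linear programs.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\I(\cdot)$ for indicators and $x^+=\max(x,0)$. A \emph{Markov decision
process (MDP)} has standard Borel spaces $S$ of states and $A$ of actions, a
Borel set of terminal states, and a Borel set of \emph{enabled} pairs $(s,a)$.
A state has an enabled action if and only if it is not terminal. A Borel kernel
$P(s,a)$ gives the law of the successor $s'$. A run is written
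$s_0,s_1,\dots$, and it stops at the first time $T$ at which it is in a terminal
state. \emph{Measurable} means universally measurable;
Appendix~\ref{app:meas} checks that our constructions have this property.

For $\eps\geq0$, let $\Pert_\eps(s,a)$ be the set of probability measures
$\nu\leq(1+\eps)P(s,a)$. An \emph{$\eps$-adversary} chooses in each step,
measurably in the history and possibly at random, an enabled action $a$ and a
law $\nu\in\Pert_\eps(s,a)$ for the successor. Thus it can bias a coin slightly
or suppress a rare outcome. The $0$-adversaries are the usual schedulers. For
$f\geq0$ and non-terminal $s$, put
\[
\X_\eps f(s)=\sup_a\ \sup_{\nu\in\Pert_\eps(s,a)}\int f\,d\nu .
\]
The inner supremum is given by the formula of Rockafellar and
Uryasev~\cite{RU02}.

\begin{lemma}\label{lem:dual}
Let $\mu$ be a probability measure, $f\geq0$ be $\mu$-integrable, and $\eps>0$.
With $\nu$ ranging over probability measures,
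\[
\max_{\nu\leq(1+\eps)\mu}\int f\,d\nu
=\min_{m\geq0}\Big(m+(1+\eps)\int(f-m)^+d\mu\Big).
\]
\end{lemma}
\begin{proof}
The inequality $\leq$ follows from $f\leq m+(f-m)^+$. Take the least $m\geq0$
with $\mu(f>m)\leq1/(1+\eps)$. Then $\mu(f\geq m)\geq1/(1+\eps)$. Hence some
admissible $\nu$ has density $1+\eps$ on $\{f>m\}$, density $0$ on $\{f<m\}$,
and constant density on $\{f=m\}$. This pair gives equality.\qed
\end{proof}

Let $\Log x=\ln(1+x)$ and $\Exp x=e^x-1$. Their $k$-fold iterates $\Log_k$ and
$\Exp_k$ are mutually inverse on $[0,\infty)$, and both are the identity for
$k=0$. The function $\Log_k$ is concave and subadditive. The function $\Exp_k$
is convex, vanishes at $0$ and has derivative at least $1$. Therefore
\begin{equation}\label{eq:super}
K\Exp_k(x)+c\leq\Exp_k(Kx+c)\qquad(K\geq1,\ c\geq0).
\end{equation}
The chain rule gives
\begin{equation}\label{eq:deriv}
\Exp_k'=\exp\Big(\sum_{i<k}\Exp_i\Big)\leq(1+\Exp_k)^k,\qquad
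\Log_k'=\prod_{i<k}\frac1{1+\Log_i}.
\end{equation}
We use the following moment condition, where $\sigma$ ranges over
$\eps$-adversaries:
\[
\Mom(k,\alpha,\eps)\quad\equiv\quad
\sup_\sigma\E^\sigma_s\big[(\Log_kT)^\alpha\big]<\infty
\ \text{ for every state }s .
\]
It yields a single supermartingale whose drift may be extremely small.

\begin{lemma}\label{lem:potential}
Suppose that $\Mom(k,\alpha,\eps)$ holds, where $\alpha\geq1$ and $\eps\geq0$.
There are a measurable $V\colon S\to[0,\infty)$ and $c\in(0,1]$ such that, at
non-terminal states,
\[
\X_\eps V\leq V-\frac{c}{\Exp_k'(V^{1/\alpha})}.
\]
\end{lemma}
\begin{proof}
Let $\varphi=(\Log_k)^\alpha$. For $t\in\mathbb{N}_0$, put
$F_0(s,t)=\varphi(t)$. Put $F_{n+1}(s,t)=\varphi(t)$ if $s$ is terminal, and
$F_{n+1}(s,t)=\X_\eps[F_n(\cdot,t+1)](s)$ otherwise. The functions $F_n$
increase to a limit $F$. By backward induction (Appendix~\ref{app:meas}),
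$F_n(s,t)\leq\sup_\sigma\E^\sigma_s[\varphi(t+T)]$. Since
$\varphi(t+T)\leq2^\alpha(\varphi(t)+\varphi(T))$, the limit is finite. We have
$F(s,t)\geq\varphi(t)$, and monotone convergence gives
$F(s,t)=\X_\eps[F(\cdot,t+1)](s)$ for non-terminal $s$. Define
\[
V(s)=\min_{t\in\mathbb{N}_0}\big(2F(s,t)-\varphi(t)\big).
\]
The $t$-th term is at least $\varphi(t)$, which tends to infinity. So the
minimum is attained, at some $t$ with $\varphi(t)\leq V(s)$. For this $t$,
\[
\X_\eps V(s)\leq2F(s,t)-\varphi(t+1)=V(s)-\big(\varphi(t+1)-\varphi(t)\big).
\]
For $a\geq b\geq0$ we have $a^\alpha-b^\alpha\geq a^{\alpha-1}(a-b)$. By
\eqref{eq:deriv}, $\Log_k'(t+1)\geq2^{-k}\Log_k'(t)$. Hence
$\varphi(t+1)-\varphi(t)\geq c\Log_k'(t)$ with $c=2^{-k}(\Log_k1)^{\alpha-1}$.
Finally, $t\leq\Exp_k(V(s)^{1/\alpha})$ gives
$\Log_k'(t)\geq1/\Exp_k'(V(s)^{1/\alpha})$.\qed
\end{proof}

\section{Fractional Lexicographic Ranking Supermartingales}\label{sec:frac}

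We first define the new certificate and show that it is sound.

\begin{definition}[Fractional LexRSM]\label{def:flex}
A \emph{fractional LexRSM} of dimension $d$ consists of measurable maps
$\eta\colon S\to[0,\infty)^d$ and $\lev(s,a,s',u)\in\{1,\dots,d\}$ such that,
for every enabled pair $(s,a)$ and every $1\leq j\leq d$,
\begin{equation}\label{eq:flex}
\E\big[\eta_j(s')\cdot\I(\lev\geq j)\big]+\Prob[\lev=j]\leq\eta_j(s).
\end{equation}
Here $s'\sim P(s,a)$, and $u$ is an independent uniform point of $[0,1]^d$. The
certificate is called
\begin{itemize}
\item \emph{ordinary}, or simply a \emph{LexRSM}, if $\lev$ depends only on
$(s,a)$;
\item \emph{$\eps$-robust} if \eqref{eq:flex} holds with $s'\sim\nu$ for all
$\nu\in\Pert_\eps(s,a)$;
\item \emph{tower-bounded} if $\eta_j\leq\Exp_{j-1}(\eta_1)$ for all $j$.
\end{itemize}
\end{definition}

For an ordinary certificate, \eqref{eq:flex} is exactly the ranking condition
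of Section~\ref{sec:intro}. In general, component $j$ pays for the probability
that the step has level $j$, and it may ignore outcomes of smaller level. Adding
a positive constant to a component preserves \eqref{eq:flex}.

\begin{proposition}[Soundness]\label{prop:sound}
If an $\eps$-robust fractional LexRSM exists, where $\eps\geq0$, then
$T<\infty$ a.s.\ from every state and under every $\eps$-adversary.
\end{proposition}
\begin{proof}
We use~\cite[Theorem~3.3]{ACN18}, which states the following. Let $(X_t)$ be an
adapted process in $[0,\infty)^d$, let $(k_t)$ be adapted with values in
$\{1,\dots,d\}$, and let $T$ be a stopping time. If
$\E[X_{t+1}[j]\mid\mathcal{F}_t]\leq X_t[j]-\I(j=k_t)$ on $\{T>t\}$ for all
$j\leq k_t$, then $T<\infty$ a.s.

Draw a fresh seed in each step. Let $k_t$ be the level of the step that led to
$s_t$, with $k_0=d$, and put
$X_t[j]=(\eta_j(s_t)+\I(k_t=j))\cdot\I(k_t\geq j)$. By \eqref{eq:flex},
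$\E[X_{t+1}[j]\mid\mathcal{F}_t]\leq\eta_j(s_t)$ on $\{T>t\}$. For $j\leq k_t$,
the right-hand side equals $X_t[j]-\I(j=k_t)$.\qed
\end{proof}

Our first converse theorem places no restriction on the MDP.

\begin{theorem}\label{thm:frac}
Let $d\geq2$ and $\alpha>2$. Every MDP that satisfies $\Mom(d-1,\alpha,0)$ has a
tower-bounded fractional LexRSM of dimension $d$.
\end{theorem}

The idea is to exponentiate the function of Lemma~\ref{lem:potential} until its
drift is bounded away from zero. Each exponentiation introduces an error of the
size of the variance. We cancel the error by giving that fraction of the step to
the previous component, which can pay for it because it is strictly concave.

\begin{proof}
Fix $\theta\in(1/\alpha,1/2)$. There is a constant $C$ such that
\begin{equation}\label{eq:concave}
(y^\theta-1)^2\leq C\big(1+2\theta(y-1)-y^{2\theta}\big)\qquad(y\geq0).
\end{equation}
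Indeed, the bracket is positive for $y\neq1$, has a zero of order exactly two at
$y=1$, and grows linearly at infinity.

Take $V$ and $c$ from Lemma~\ref{lem:potential}. Put $W_1=1+V$ and
$W_{j+1}=\exp(W_j^\theta)$. Fix an enabled pair $(s,a)$ and write $v=V(s)$,
$w_j=W_j(s)\geq1$, and
\[
\delta_j=\Big(\frac\theta2\Big)^{j-1}
\frac{c}{(1+v)\Exp_{d-1}'(v^{1/\alpha})}\in(0,1].
\]
We construct events $A_1\supseteq\dots\supseteq A_d$, where $A_j$ depends only
on $s'$ and $u_1,\dots,u_{j-1}$, such that $X_j=W_j(s')\cdot\I(A_j)$ satisfies
\begin{equation}\label{eq:induct}
\E[X_j]\leq(1-\delta_j)\,w_j .
\end{equation}
The level is the largest $j$ for which $A_j$ occurs. Let $A_1$ be the sure
event. Then \eqref{eq:induct} holds for $j=1$ by Lemma~\ref{lem:potential}.

Given $A_j$ with $j<d$, put $D=X_j^\theta-w_j^\theta$ and $b=\E[D^2]$, and define
\[
A_{j+1}=A_j\cap\{D\leq1\}\cap\{u_j>b\}.
\]
By concavity and \eqref{eq:induct},
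$\E[D]\leq-\theta w_j^\theta\delta_j\leq-\theta\delta_j$. Applying
\eqref{eq:concave} to $y=X_j/w_j$, whose mean is at most $1$, gives
$b\leq C(w_j^{2\theta}-\E[X_j^{2\theta}])$. Since $\Prob[D>1]\leq b$, we obtain
\begin{equation}\label{eq:pay}
\Prob[\lev=j]\leq2b\leq2C\big(w_j^{2\theta}-\E[X_j^{2\theta}]\big).
\end{equation}
On $A_j$ we have $W_{j+1}(s')=w_{j+1}e^D$. Also
$e^D\,\I(D\leq1)\leq1+D+D^2$, and $u_j$ is independent of $D$ and $A_j$. Hence
\[
\E[X_{j+1}]\leq w_{j+1}\,(1-b)^+\,(1+b-\theta\delta_j).
\]
If $b\leq1/2$, the factor after $w_{j+1}$ is at most $1-\theta\delta_j/2$. If
$b>1/2$, it is at most $3/4\leq1-\theta\delta_j/2$. This proves
\eqref{eq:induct} for $j+1$.

Next, $w_d\delta_d$ is a positive continuous function of $v$, and we claim that
it tends to infinity. For $k\geq1$ and $0<r<r'$, every fixed power of
$\Exp_k(v^r)$ is $o(\Exp_k(v^{r'}))$. Induction on $j\geq2$ therefore gives
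$w_j\geq\Exp_{j-1}(v^r)$ for every $r<\theta$ and all large $v$. Taking
$r>1/\alpha$ and using \eqref{eq:deriv} proves the claim. So there is
$K\geq\max(1,2C)$ with $Kw_d\delta_d\geq1$ for all $v$. Define
\[
\eta_j=KW_j^{2\theta}\quad(j<d),\qquad\eta_d=KW_d .
\]
Then \eqref{eq:flex} follows from \eqref{eq:pay} for $j<d$, and from
\eqref{eq:induct} for $j=d$.

Finally, \eqref{eq:super} gives $W_j\leq\Exp_{j-1}(W_1^{2\theta}+j-1)$ for
$j\geq2$, by induction. Hence $\eta_j\leq\Exp_{j-1}(\eta_1+Kd)$, and adding $Kd$
to $\eta_1$ makes the certificate tower-bounded.\qed
\end{proof}

Conversely, a tower-bounded certificate controls the runtime.

\begin{lemma}\label{lem:tail}
Let $\eta$ be an $\eps$-robust tower-bounded fractional LexRSM of dimension
$d\geq2$, where $\eps\geq0$. Under every $\eps$-adversary and for all $y>0$,
\[
\Prob\big[\Log_{d-1}T>(d+1)y\big]\leq
\Prob\Big[\sup_t\eta_1(s_t)>y\Big]+e^{-y}.
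\]
\end{lemma}
\begin{proof}
Let $B=\Exp_{d-1}(y)$. Let $\tau$ be the first $t$ with $t=T$ or
$\eta_1(s_t)>y$, and let $N_j$ count the steps of level $j$ before time $\tau$.
The process $Y_t=\eta_j(s_t)\I(t<\tau)$ takes values in $[0,B]$. For $t<\tau$,
\[
Y_{t+1}\leq\eta_j(s_{t+1})\,\I(\lev\geq j)+B\,\I(\lev<j).
\]
Using \eqref{eq:flex} and summing over $t$ gives
$\E[N_j]\leq B(1+\sum_{i<j}\E[N_i])$. Thus $1+\E[\tau]\leq(1+B)^d$, and
\[
\Prob\big[1+\tau>(1+B)^{d+1}\big]\leq(1+B)^{-1}\leq e^{-y}.
\]
Since $1+B=\exp(\Exp_{d-2}(y))$, inequality \eqref{eq:super} gives
$(1+B)^{d+1}\leq1+\Exp_{d-1}((d+1)y)$. The lemma follows because $T=\tau$ unless
$\eta_1$ exceeds $y$.\qed
\end{proof}

\begin{corollary}\label{cor:elementary}
An MDP has a tower-bounded fractional LexRSM if and only if it satisfies
$\Mom(k,1,0)$ for some $k$.
\end{corollary}
\begin{proof}
$\Mom(k,1,0)$ implies $\Mom(k+1,3,0)$, so Theorem~\ref{thm:frac} applies.
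Conversely, dimension $1$ gives $\E_s[T]\leq\eta_1(s)$. In dimension $d\geq2$,
the maximal inequality for non-negative supermartingales gives
$\Prob_s[\sup_t\eta_1(s_t)>y]\leq\eta_1(s)/y$. Lemma~\ref{lem:tail} then yields
$\Mom(d,1,0)$.\qed
\end{proof}

\begin{example}
Two components suffice whenever the worst-case probability $\Prob[T>n]$ decays
like a negative power of $n$. For the simple random walk on $\mathbb{Z}^2$
stopped at the origin, $\Prob[T>n]=O(1/\log n)$~\cite{DE51}. This walk satisfies
$\Mom(2,3,0)$, so three components suffice.
\end{example}

The next theorem shows that the exponent in Theorem~\ref{thm:frac} cannot be
lowered. Its proof is in Appendix~\ref{app:fraclower}.

\begin{theorem}\label{thm:fraclower}
For every $d\geq2$ and $\alpha\in(0,2)$, some nearest-neighbour Markov chain on
$\mathbb{N}_0$ satisfies $\Mom(d-1,\alpha,0)$ and has no fractional LexRSM of
dimension $d$. Moreover, some a.s.\ terminating chain of this kind has no
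fractional LexRSM of any dimension.
\end{theorem}

\section{Ordinary LexRSMs for Robust Termination}\label{sec:robust}

To obtain an ordinary LexRSM, we must remove the dependence of the level on the
seed and on the outcome. Robustness will remove the seed. The outcome is handled
by the following assumption, which says that the state after a random step
identifies that step.

\begin{definition}[Stored samples]\label{def:store}
An MDP \emph{stores its samples} if there are a Borel set $M\subseteq S$ and a
Borel map $\src$ from $M$ to enabled pairs such that each $P(s,a)$ is either
concentrated on $\src^{-1}(s,a)$ or is a point mass outside $M$.
\end{definition}

\begin{lemma}\label{lem:convert}
Suppose that an MDP stores its samples and has an $\eps$-robust fractional
LexRSM, $\eps\geq0$, whose level does not depend on $u$. Then it has an
$\eps$-robust ordinary LexRSM of the same dimension. If the former is
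tower-bounded, the latter can be taken tower-bounded.
\end{lemma}
\begin{proof}
Let $k(s)=\lev(\src(s),s)$ for $s\in M$, and $k(s)=d$ otherwise. Put
\[
\hat\eta_j(s)=\big(\eta_j(s)+\I(k(s)=j)\big)\cdot\I(k(s)\geq j).
\]
If $P(s,a)$ is concentrated on $\src^{-1}(s,a)$, then \eqref{eq:flex} says that
$\int\hat\eta_j\,d\nu\leq\eta_j(s)$ for all $j$ and all
$\nu\in\Pert_\eps(s,a)$. So $\hat\eta$ ranks this pair at level $k(s)$.

Otherwise, the pair leads surely to some $s'\notin M$. Let $i=\lev(s,a,s')$. For
$j\leq\min(k(s),i)$, condition \eqref{eq:flex} gives
\[
\hat\eta_j(s)-\hat\eta_j(s')\geq\I(k(s)=j)+\I(i=j)-\I(j=d).
\]
So $\hat\eta$ ranks the pair at level $\min(k(s),i)$. Since
$\hat\eta_1\geq\eta_1$ and $\hat\eta_j\leq\eta_j+1$, adding $1$ to $\hat\eta_1$
restores tower-boundedness by \eqref{eq:super}.\qed
\end{proof}

\subsection{Processes with Nondeterminism}

\begin{theorem}\label{thm:robust}
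Consider an MDP that stores its samples. Let $d\geq1$ and $\eps>\eps'\geq0$.
\begin{enumerate}
\item If $\Mom(d-1,1,\eps)$ holds, then there is an $\eps'$-robust
tower-bounded ordinary LexRSM of dimension $d$.
\item If there is an $\eps$-robust tower-bounded ordinary LexRSM of dimension
$d$, then $\Mom(d-1,1,\eps')$ holds.
\end{enumerate}
In particular, the moment condition holds for some $\eps>0$ if and only if such
a certificate exists for some $\eps>0$.
\end{theorem}
\begin{proof}
Put $\lambda=(1+\eps')/(1+\eps)<1$. Both parts use the following observation.
Suppose that $f\geq0$ satisfies $\X_\eps f(s)\leq f(s)-\psi$, where $\psi\geq0$.
For an enabled $a$, let $m$ be the minimizer in Lemma~\ref{lem:dual} for
$\mu=P(s,a)$. Put $q=f(s)-m$ and $Z=(f(s')-m)^+$. Then
$(1+\eps)\int Z\,d\mu\leq q-\psi$. Hence, for all $\nu\in\Pert_{\eps'}(s,a)$,
\begin{equation}\label{eq:slack}
f(s')\leq f(s)-q+Z,\qquad\int Z\,d\nu\leq\lambda q,\qquad q\geq\psi .
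\end{equation}

\smallskip\noindent{\em Part 1.} Write $f_j=\Exp_{j-1}$, so that
$f_j'=\exp(f_1+\dots+f_{j-1})$. Lemma~\ref{lem:potential} gives $V$ with
$\X_\eps V\leq V-c/f_d'(V)$. Choose $\gamma\in(0,c]$ so small that
\[
\kappa=e^{-d\gamma}-\lambda e^{d\gamma}>0 .
\]
Put $K=2/(\kappa\gamma)$ and $\eta_j=Kf_j(V)$. By \eqref{eq:super}, $\eta$ is
tower-bounded.

Fix an enabled pair $(s,a)$. Write $v=V(s)$ and $v'=V(s')$, and take $m,q,Z$ as
above for $f=V$. Put $q_j=qf_j'(v)$. Then $q_d\geq c\geq\gamma$. Let $L$ be the
least $j$ with $q_j\geq\gamma$. Define
\[
\lev(s,a,s')=\min\big(\{L\}\cup\{j:f_j(v')>f_j(v)+\gamma\}\big).
\]
For $j>L$, condition \eqref{eq:flex} is trivial. Let $j\leq L$ and
$s'\sim\nu\in\Pert_{\eps'}(s,a)$.

For $i<j$, convexity gives $f_i(v)-f_i(m)\leq q_i<\gamma$. Hence
$f_j'(m)\geq e^{-d\gamma}f_j'(v)$, and so
\begin{equation}\label{eq:down}
f_j(m)\leq f_j(v)-qf_j'(m)\leq f_j(v)-e^{-d\gamma}q_j .
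\end{equation}
On $\{\lev\geq j\}$ we have $f_i(v')\leq f_i(v)+\gamma$ for all $i<j$, so
$f_j'(v')\leq e^{d\gamma}f_j'(v)$. By monotonicity and convexity,
$f_j(v')\leq f_j(m)+f_j'(v')Z$. Therefore
\begin{equation}\label{eq:up}
f_j(v')\,\I(\lev\geq j)\leq f_j(m)+e^{d\gamma}f_j'(v)\,Z .
\end{equation}
Combining \eqref{eq:slack}, \eqref{eq:down} and \eqref{eq:up} gives
\[
\E\big[\eta_j(s')\,\I(\lev\geq j)\big]\leq\eta_j(s)-K\kappa q_j
=\eta_j(s)-2q_j/\gamma .
\]
It remains to bound $\Prob[\lev=j]$. If $j=L$, it is at most
$1\leq q_j/\gamma$. If $j<L$, then $\lev=j$ implies
$f_j(v')>f_j(m)+\gamma$, and hence $e^{d\gamma}f_j'(v)Z>\gamma$ by
\eqref{eq:up}. By Markov's inequality, this has probability at most
$\lambda e^{d\gamma}q_j/\gamma\leq q_j/\gamma$. Thus \eqref{eq:flex} holds, and
Lemma~\ref{lem:convert} completes Part 1.

\smallskip\noindent{\em Part 2.} For $d=1$ we have $\E_s[T]\leq\eta_1(s)$. Let
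$d\geq2$, and apply \eqref{eq:slack} with $f=\eta_1$ and $\psi=0$. Under an
$\eps'$-adversary, each increment $\Delta$ of $\eta_1$ satisfies, conditionally
on the past and on the adversary's choice,
\[
\E[\Delta^+]\leq\lambda q\qquad\text{and}\qquad
\E[-\Delta]\geq(1-\lambda)q .
\]
Since $\eta_1\geq0$, the expectations of $-\Delta$ sum to at most $\eta_1(s)$.
So those of $\Delta^+$ sum to at most $\lambda\eta_1(s)/(1-\lambda)$, and
$\E_s[\sup_t\eta_1(s_t)]\leq\eta_1(s)/(1-\lambda)$. Integrating the bound of
Lemma~\ref{lem:tail} over $y$ gives
$\E_s[\Log_{d-1}T]\leq(d+1)\big(1+\eta_1(s)/(1-\lambda)\big)$.\qed
\end{proof}

\subsection{Processes without Nondeterminism}

Now suppose that each non-terminal state has a single action, so that $P$ is a
Markov chain. In this case a weaker kind of perturbation is enough. An
\emph{$\eps$-tilt} of $P$ is a chain $Q$ with
$(1-\eps)P(s)\leq Q(s)\leq(1+\eps)P(s)$ for all $s$.

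Fix an initial distribution $\iota$. An \emph{almost-sure invariant} is a Borel
set of $\iota$-measure $1$ that, from each of its states, is left with
probability $0$. Call a chain \emph{certifiable} if it has a two-dimensional
ordinary LexRSM on such a set. If $S$ is countable and $\iota$ charges every
state, the only almost-sure invariant is $S$ itself.

\begin{theorem}\label{thm:chains}
Let $P$ be a Markov chain that stores its samples, and let $0<\eps<1$.
\begin{enumerate}
\item If every $\eps$-tilt of $P$ terminates a.s.\ from $\iota$, then $P$ is
certifiable.
\item If $P$ terminates a.s.\ from $\iota$, then some $\eps$-tilt of $P$ is
certifiable.
\end{enumerate}
\end{theorem}

So a terminating chain can fail to be certifiable only if it lies on the
boundary between termination and non-termination. The proof finds thresholds
that a supermartingale rarely crosses.

\begin{lemma}\label{lem:cuts}
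Let a chain store its samples, and let $V\colon S\to[0,\infty]$ be Borel with
$\int V\,d\iota<\infty$. Write $\Delta=V(s')-V(s)$. Suppose there are $\eps>0$
and $\psi_1\geq\psi_2\geq\dots>0$ such that
\begin{equation}\label{eq:overcharge}
\E[\Delta+\eps\Delta^+]\leq-\psi_k
\quad\text{at every non-terminal }s\text{ with }V(s)\leq k .
\end{equation}
Then the chain is certifiable.
\end{lemma}
\begin{proof}
Start the chain from $\iota$. Let $U(y)$ be the expected number of $t<T$ with
$V(s_t)\leq y<V(s_{t+1})$. By Tonelli's theorem and \eqref{eq:overcharge},
\[
\int_0^\infty U(y)\,dy=\E\Big[\sum_{t<T}\big(V(s_{t+1})-V(s_t)\big)^+\Big]
\leq\frac1\eps\int V\,d\iota .
\]
For $k\geq1$, choose $y_k\in(k-1,k)$ with $U(y_k)\leq\int_{k-1}^kU$. Then
$\sum_kU(y_k)<\infty$.

Let $h(s)$ be the least $k$ with $V(s)\leq y_k$. Give a step level $1$ if it
increases $h$, and level $2$ otherwise. Let $\eta_1(s)$ be the expected number
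of steps of level $1$ from $s$. Each such step crosses some $y_k$, so
$\int\eta_1\,d\iota<\infty$. By the Markov property, \eqref{eq:flex} holds with
equality for $j=1$, and $\{V+\eta_1<\infty\}$ is an almost-sure invariant.

On this set, put $\eta_2(s)=V(s)/\psi_{h(s)}$. A step of level $2$ has
$\eta_2(s')\leq V(s')/\psi_{h(s)}$. So \eqref{eq:overcharge} gives
$\E[\eta_2(s')\I(\lev=2)]\leq\eta_2(s)-1$. Now apply
Lemma~\ref{lem:convert}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:chains}]
For Part 1, put $\Y=(1-\eps)\X_0+\eps\X_1$. The tilts of $P(s)$ are exactly the
measures $(1-\eps)P(s)+\eps\nu$ with $\nu\leq2P(s)$, so $\Y f(s)$ is the largest
expectation of $f$ under a tilt. For Part 2, put $\Y=\X_0$.

Let $z_n=0$ at terminal states. Elsewhere, let $z_0=1$ and $z_{n+1}=\Y z_n$.
These Borel functions decrease to a limit $z$. We claim that
$\int z\,d\iota=0$. In Part 2 this is the hypothesis. In Part 1, we have
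$0\leq\Y z_n-\Y z\leq2\X_0(z_n-z)\to0$, so $z=\Y z$ at non-terminal states. The
maximizer in Lemma~\ref{lem:dual} defines a Borel $\eps$-tilt under which
$z(s_t)$ is a martingale. Under this tilt, $\Prob[T>n]\geq\int z\,d\iota$ for
all $n$, which proves the claim.

We now sum bounded supermartingales, in the manner of~\cite{MSZ78}. Choose
$N_1<N_2<\cdots$ such that $w_i=N_i^{-1}\sum_{n<N_i}z_n$ satisfies
$\int w_i\,d\iota\leq2^{-i}$, and put $V=\sum_iw_i$. At non-terminal states,
subadditivity of $\Y$ gives
\[
\Y w_i\leq w_i-(1-z_{N_i})/N_i\leq w_i-(1-w_i)/N_i .
\]
If $V(s)\leq k$, then $w_i(s)\leq1/2$ for some $i\leq2k$. Hence
$\Y V(s)\leq V(s)-\psi_k$ with $\psi_k=1/(2N_{2k})$.

Fix such a state $s$, take expectations under $P(s)$, and put
$g=\I(\Delta>0)-\Prob[\Delta>0]$. Both $1+\eps g$ and $1-\eps g$ are densities
of $\eps$-tilts. Since $\E[\Delta]\leq0$, we have
$\E[g\Delta]\geq\E[\Delta^+]$. In Part 1 it follows that
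\[
\E[\Delta+\eps\Delta^+]\leq\E[(1+\eps g)\Delta]\leq-\psi_k ,
\]
so Lemma~\ref{lem:cuts} applies to $P$. In Part 2, let $Q(s)$ have density
$1-\eps g$ where $V(s)<\infty$, and let $Q(s)=P(s)$ elsewhere. As
$g\Delta^+\geq0$,
\[
\E[(1-\eps g)(\Delta+\eps\Delta^+)]\leq\E[\Delta]\leq-\psi_k ,
\]
so Lemma~\ref{lem:cuts} applies to $Q$.\qed
\end{proof}

\section{Application to Probabilistic Programs}\label{sec:programs}

We model programs by probabilistic control flow graphs, as in~\cite{CGNZZ21}.
There are finitely many locations and real variables. A transition is either a
probabilistic branching or a guarded assignment. An assignment may use a sample
from a fixed distribution, or choose its value nondeterministically from a
bounded interval. Guards and expressions are Borel, and a program is
\emph{linear} if they are all affine. We do not need the distributions to be
integrable.

A program defines an MDP. A state is a location with a valuation, and we may
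restrict to any Borel set of states that is closed under transitions. An action
is an enabled transition, together with the chosen value if the assignment is
nondeterministic. Our levels may depend on the state, as in the definitions for
stochastic processes in~\cite{ACN18,CGNZZ21}. The synthesis algorithms of those
papers use the special case of one level per transition.

Theorem~\ref{thm:frac} and Corollary~\ref{cor:elementary} apply to every
program as it stands. For Theorems~\ref{thm:robust} and~\ref{thm:chains}, we
rewrite each sampling assignment $x:=e+\mathit{sample}$ as
\[
r:=0;\quad r:=\mathit{sample};\quad x:=e+r ,
\]
where $r$ is a temporary variable, and we begin each probabilistic branch with
its own \textbf{skip}. Let $M$ consist of the successors of random transitions.
A state in $M$ determines the transition that produced it. It also determines
the preceding valuation, in which $r=0$ if a sample was drawn. So the rewritten
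program stores its samples. The runtime grows by a factor of at most three,
which does not affect the moment conditions.

The robustness assumptions of Section~\ref{sec:robust} cannot be omitted.

\begin{example}\label{ex:walk}
The walk in Figure~\ref{fig:intro}(a) has $\Prob[T>n]=O(n^{-1/2})$. Suppose that
it has an ordinary LexRSM. Give an iteration the least level of any step that it
may execute, and regard $\eta_j$ at the loop head as a function of $x$. If all
iterations at large $x$ have level at least $j$, then $\eta_j$ is eventually
concave. Since it is non-negative, its increments eventually stay non-negative.
Each iteration of level $j$ lowers the increment by at least $1$, so there are
only finitely many of them. By induction, almost all iterations have level
greater than $d$, a contradiction.
\end{example}

\section{Lower Bounds for Linear Probabilistic Programs}\label{sec:lower}

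A \emph{ranking map} of dimension $d$ is a function
$\eta\colon S\to\mathbb{R}^d$, with a level for each enabled pair, that
satisfies the ranking condition of Section~\ref{sec:intro}. We impose no
condition on its signs, growth or robustness. The lexicographic certificates
of~\cite{ACN18,CGNZZ21,TZWL24} are all ranking maps.

\begin{theorem}\label{thm:lower}
Consider linear programs with nondeterministic branching, one probabilistic
branching and no other sampling.
\begin{enumerate}
\item For every $d\geq1$ and $\alpha\in(0,1)$, one such program satisfies
$\Mom(d-1,\alpha,\eps)$ for some $\eps>0$ and has no ranking map of dimension
$d$.
\item One such program terminates a.s.\ under every $\frac15$-adversary and has
no ranking map of any dimension.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:robust}, the program in Part 1 has an ordinary LexRSM of
dimension $d+1$. Part 2 shows that Theorem~\ref{thm:chains} fails with
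nondeterminism.

\subsection{The Programs}

Fix a rational $p\in(0,1/2)$, and put $q=1-p$ and $\rho=q/p>1$. Let $h$ be a
nondecreasing function on the positive integers with non-negative integer
values, and put $H=2^h$. Consider the following program, where $\star$ denotes
nondeterministic branching.
\begin{tabbing}
\qquad\=\quad\=\kill
\>\textbf{while} $x>0$ \textbf{do}\\
\>\>$k:=h(\lceil x\rceil)$;\ \ $\delta:=1$;\\
\>\>\textbf{while} $k\geq1$ \textbf{and} $\star$ \textbf{do}
$\delta:=\delta/2$;\ $k:=k-1$ \textbf{od};\\
\>\>\textbf{if} $\star$ \textbf{then} $x:=x-\delta$\\
\>\>\textbf{else if prob}$(p)$ \textbf{then} $x:=x+\delta$
\textbf{else} $x:=x-\delta$ \textbf{fi fi}\\
\>\textbf{od}
\end{tabbing}
All variables except $x$ are set to $0$ before each visit to the outer loop
head. The state space consists of the states reachable from arbitrary inputs
$x$. In one round, the scheduler selects a power of two
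$\delta\in[1/H(\lceil x\rceil),1]$ and then either \emph{pays} or \emph{bets}
$\delta$. We call such a selection a \emph{move}.

Let $\tow_0(y)=y$ and $\tow_{j+1}(y)=2^{\tow_j(y)}$. We will use
$h(n)=\tow_{d-1}(\lceil n/m\rceil)$ for an integer $m$, and $h(n)=\tow_n(1)$.
Counting loops and doubling compute either function in $O(n+h(n))$ steps, using
only affine guards and assignments. So the programs are linear.

\subsection{What One Component Can Rank}

Fix $\beta>0$ with $q^\beta\rho<1$. Define
\[
N_0(n)=1,\qquad N_j(n)=2^{\lceil\beta nN_{j-1}(n)\rceil}\,N_{j-1}(n).
\]
These are powers of two, nondecreasing in $n$ and in $j$. We have
$N_1(n)=2^{\lceil\beta n\rceil}$ and $\log_2N_j(n)\leq(\beta n+2)N_{j-1}(n)$.
By induction, for every $j\geq1$ and $\beta'>\beta$,
\begin{equation}\label{eq:Nj}
N_j(n+1)\leq\tow_j(\beta'n)\quad\text{for all large }n .
\end{equation}

\begin{lemma}\label{lem:stakes}
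If $H(n)\geq N_d(n+1)$ for all large $n$, then the program has no ranking map of
dimension $d$.
\end{lemma}
\begin{proof}
Suppose that $\eta$ is such a map, and write $\eta_j(x)$ for its values at the
outer loop head. A move is a finite tree of steps, each executed with
probability at least $p$. Let its level be the least level of these steps. A
move of level at least $j$ does not increase $\eta_j$ in expectation, and a move
of level $j$ decreases it by at least $p$. For a bet of level at least $j$, this
gives
\begin{align}
\eta_j(x+\delta)-\eta_j(x)&\leq\rho\,\big(\eta_j(x)-\eta_j(x-\delta)\big),
\label{eq:bet1}\\
\eta_j(x+\delta)-\eta_j(x)&\leq q\,\big(\eta_j(x+\delta)-\eta_j(x-\delta)\big).
\label{eq:bet2}
\end{align}
Let $\Gamma=\{x>0:xH(\lceil x\rceil)\in\mathbb{Z}\}$. Call a move
\emph{regular} if $x$ and $x\pm\delta$ lie in $\Gamma$. The smallest payment at
a large $x\in\Gamma$ is regular, and it leads to the preceding point of
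$\Gamma$. We prove the following statement for $0\leq j\leq d$.

\smallskip
$(\ast_j)$ \emph{For all large $x$, every regular move at $x$ with
$\delta\leq1/N_j(\lceil x\rceil)$ has level greater than $j$.}
\smallskip

\noindent Applied to the smallest payments, $(\ast_d)$ is a contradiction. The
statement $(\ast_0)$ is trivial. Assume $(\ast_{j-1})$. The smallest payments
then show that $\eta_j$ is nondecreasing on a tail of $\Gamma$.

Let $n$ be large, so that $H(n-1)\geq N_j(n)$. Consider a bet whose stake is a
power of two in $[1/N_j(n),1/N_{j-1}(n)]$ and whose three points are multiples
of $1/N_j(n)$ in $[n-2,n]$. Every such bet is available and regular, and has
level at least $j$. We use these bets in two ways.

First, take the stake $1/N_{j-1}(n)$. By \eqref{eq:bet1}, increments of $\eta_j$
over consecutive cells of this length grow by a factor of at most $\rho$. So
$\mu_n=\eta_j(n)-\eta_j(n-1)$ satisfies
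$\mu_n\leq\rho^{N_{j-1}(n)}\mu_{n-1}$. Hence
$\mu_n\leq C\rho^{nN_{j-1}(n)}$ for a constant $C$.

Second, let $\delta=1/N_j(n)$ and $k=\lceil\beta nN_{j-1}(n)\rceil$, and let
$y\in(n-1,n]$ be a multiple of $\delta$. Apply \eqref{eq:bet2} to the bets of
$2^l\delta$ at $y-2^l\delta$, for $0\leq l<k$. Since $2^k\delta\leq1$,
monotonicity gives
\[
\eta_j(y)-\eta_j(y-\delta)\leq q^k(\mu_n+\mu_{n-1})
\leq2C\,(q^\beta\rho)^{nN_{j-1}(n)} .
\]
So the increments of $\eta_j$ over the cells of the grid
$\{y:yN_j(\lceil y\rceil)\in\mathbb{Z}\}$ tend to $0$.

Now take a regular move at a large $x$ with stake
$\delta'\leq1/N_j(\lceil x\rceil)$. The interval $[x-\delta',x]$ is covered by
two cells of that grid. By monotonicity, the move decreases $\eta_j$ in
expectation by at most $\eta_j(x)-\eta_j(x-\delta')<p$. Its level is therefore
not $j$, and by $(\ast_{j-1})$ it is greater than $j$.\qed
\end{proof}

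\begin{proof}[of Theorem~\ref{thm:lower}]
We first bound the runtime. Suppose that $p'=(1+\eps)p<1/2$, and put
$b=(1-p')/p'>1$. Under an $\eps$-adversary, a bet is won with probability at
most $p'$. By convexity, $p'b^\delta+(1-p')b^{-\delta}\leq1$ for
$0\leq\delta\leq1$, so $b^x$ is a supermartingale.

Let \emph{phase $n$} consist of the rounds at whose start the largest value of
$\lceil x\rceil$ seen so far is $n$. From input $x_0$, this phase is entered
with probability at most $b^{x_0-n+1}$. Each of its rounds decreases $x$ in
expectation by at least $(1-2p')/H(n)$, and $x$ stays above $-1$. Given that the
phase is entered, its expected number of steps is therefore at most
\[
t_n=C\,n\,(n+h(n))\,H(n)
\]
for a constant $C$. Thus a.s.\ there are finitely many phases, each of finite
length. From any other state, the loop head is reached in a bounded number of
steps, so the same bounds apply.

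For Part 2, take $p=1/3$, $\eps=1/5$, $\beta=2$ and $h(n)=\tow_n(1)$. By
\eqref{eq:Nj}, Lemma~\ref{lem:stakes} applies for every $d$.

For Part 1, fix $\alpha'\in(\alpha,1)$. Choose an integer $m$ and a rational $p$
with
\[
\alpha/m<\log_2\rho<\alpha'/m,\qquad\log_2(1/q)>\alpha' .
\]
This is possible for large $m$, since the first condition forces $q\to1/2$. We
can then choose $\beta<1/m$ with $q^\beta\rho<1$. Take
$h(n)=\tow_{d-1}(\lceil n/m\rceil)$. By \eqref{eq:Nj} and
Lemma~\ref{lem:stakes}, there is no ranking map of dimension $d$.

Choose $\eps>0$ so small that $\log_2b>\alpha/m$. The function
$\varphi=(\Log_{d-1})^\alpha$ is concave and subadditive, and
$\varphi(t_n)=O(n^2\,2^{\alpha n/m})$. The latter is immediate for $d=1$. For
$d\geq2$, it follows from $t_n\leq H(n)^2$ for large $n$. Applying Jensen's
inequality in each phase gives
\[
\E[\varphi(T)]\leq\sum_{n\geq1}b^{x_0-n+1}\varphi(t_n)<\infty ,
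\]
uniformly over $\eps$-adversaries.\qed
\end{proof}

\section{Conclusion}

The correspondence between RSMs and finite expected runtime extends to
lexicographic certificates, with one logarithm for each further component. For
fractional LexRSMs the critical moment has order $2$. For ordinary LexRSMs,
under robustness and with stored samples, it has order $1$. We have not settled
the case $\alpha=2$ of Theorem~\ref{thm:frac}. It also remains to find template
classes in which fractional LexRSMs can be synthesized efficiently.

\begin{thebibliography}{99}

\bibitem{AGIR26} Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete
$\omega$-regular supermartingale certificates. arXiv:2605.21134 (2026)

\bibitem{ACN18} Agrawal, S., Chatterjee, K., Novotn\'y, P.: Lexicographic
ranking supermartingales: an efficient approach to termination of probabilistic
programs. Proc. ACM Program. Lang. 2(POPL) (2018)

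\bibitem{AI99} Aspandiiarov, S., Iasnogorodski, R.: General criteria of
integrability of functions of passage-times for nonnegative stochastic
processes and their applications. Theory Probab. Appl. 43 (1999)

\bibitem{BS78} Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The
Discrete-Time Case. Academic Press (1978)

\bibitem{BG05} Bournez, O., Garnier, F.: Proving positive almost-sure
termination. In: RTA (2005)

\bibitem{CS13} Chakarov, A., Sankaranarayanan, S.: Probabilistic program
analysis with martingales. In: CAV (2013)

\bibitem{CGNZZ21} Chatterjee, K., Goharshady, E.K., Novotn\'y, P.,
Z\'arev\'ucky, J., \v{Z}ikeli\'c, \DJ.: On lexicographic proof rules for
probabilistic termination. In: FM (2021). arXiv:2108.02188

\bibitem{DFMS04} Douc, R., Fort, G., Moulines, E., Soulier, P.: Practical drift
conditions for subgeometric rates of convergence. Ann. Appl. Probab. 14 (2004)

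\bibitem{DE51} Dvoretzky, A., Erd\H{o}s, P.: Some problems on random walk in
space. In: Proc. Second Berkeley Symposium (1951)

\bibitem{Foster53} Foster, F.G.: On the stochastic matrices associated with
certain queuing processes. Ann. Math. Statist. 24 (1953)

\bibitem{FC19} Fu, H., Chatterjee, K.: Termination of nondeterministic
probabilistic programs. In: VMCAI (2019)

\bibitem{Hajek82} Hajek, B.: Hitting-time and occupation-time bounds implied by
drift analysis with applications. Adv. Appl. Probab. 14 (1982)

\bibitem{KU25} Kura, S., Unno, H.: A hierarchy of supermartingales for
$\omega$-regular verification. arXiv preprint (2025)

\bibitem{Lamperti60} Lamperti, J.: Criteria for the recurrence or transience of
stochastic process I. J. Math. Anal. Appl. 1 (1960)

\bibitem{LSW96} Lin, Y., Sontag, E.D., Wang, Y.: A smooth converse Lyapunov
theorem for robust stability. SIAM J. Control Optim. 34 (1996)

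\bibitem{MS25} Majumdar, R., Sathiyanarayana, V.R.: Sound and complete proof
rules for probabilistic termination. Proc. ACM Program. Lang. 9(POPL) (2025)

\bibitem{MMKK18} McIver, A., Morgan, C., Kaminski, B.L., Katoen, J.P.: A new
proof rule for almost-sure termination. Proc. ACM Program. Lang. 2(POPL) (2018)

\bibitem{MSZ78} Mertens, J.F., Samuel-Cahn, E., Zamir, S.: Necessary and
sufficient conditions for recurrence and transience of Markov chains, in terms
of inequalities. J. Appl. Probab. 15 (1978)

\bibitem{RS71} Robbins, H., Siegmund, D.: A convergence theorem for non
negative almost supermartingales and some applications. In: Optimizing Methods
in Statistics (1971)

\bibitem{RU02} Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for
general loss distributions. J. Banking \& Finance 26 (2002)

\bibitem{SV86} Santha, M., Vazirani, U.V.: Generating quasi-random sequences
from semi-random sources. J. Comput. Syst. Sci. 33 (1986)

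\bibitem{TQZ26} Takisaka, T., Qing, H., Zhang, L.: Weakly non-negative
supermartingales for omega-regular verification. arXiv:2607.17798 (2026)

\bibitem{TZWL24} Takisaka, T., Zhang, L., Wang, C., Liu, J.: Lexicographic
ranking supermartingales with lazy lower bounds. In: CAV (2024).
arXiv:2304.11363

\end{thebibliography}

\appendix

\section{Measurability}\label{app:meas}

A function $f$ is \emph{upper semianalytic (u.s.a.)} if every set $\{f>c\}$ is
analytic. Such functions are universally measurable, and they are closed under
countable suprema and infima. We use the following facts from~\cite[Propositions
7.46--7.48 and 7.50]{BS78}.
\begin{enumerate}
\item Integrating a non-negative function against a Borel kernel preserves both
universal measurability and upper semianalyticity.
\item If $f(s,a)$ is u.s.a., then so is its supremum over the enabled actions.
If $f$ is also bounded, then for every $\delta>0$ a universally measurable
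choice of action comes within $\delta$ of this supremum.
\end{enumerate}
In Lemma~\ref{lem:dual}, the minimum equals the infimum over rational $m$. Hence
$\X_\eps$ preserves bounded non-negative u.s.a.\ functions, and the functions
$F_n$, $F$ and $V$ of Lemma~\ref{lem:potential} are u.s.a. By fact 1, the
explicit optimizers $m$ and $\nu$ of Lemma~\ref{lem:dual} are universally
measurable in $(s,a)$.

Choosing $\delta$-optimal actions and optimal laws for $n$ steps thus defines an
$\eps$-adversary with
$\E_s[\varphi(t+\min(T,n))]\geq F_n(s,t)-n\delta$. This proves the bound on
$F_n$ used in Lemma~\ref{lem:potential}. All components and levels are built
from these functions by integration, comparison and composition, so they are
universally measurable. If the set of actions is countable, every one of these
operations preserves Borel functions, and the certificates are Borel.

\section{Proof of Theorem~\ref{thm:fraclower}}\label{app:fraclower}

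Let $1\leq c_0\leq c_1\leq\cdots$ satisfy $c_n\leq2c_{n-1}$, and
$c_n\geq\sqrt n$ for large $n$. Suppose that $R_n=\sum_{i<n}1/c_i$ tends to
infinity, and put $m_n=c_{n-1}+c_n$. State $0$ is terminal. From $n\geq1$, the
chain moves to $n+1$ with probability $c_n/m_n\in[\frac12,\frac23]$, and
otherwise to $n-1$. The function $R$ is a martingale, so the chain reaches $n$
from $i<n$ with probability $R_i/R_n$. In particular, it terminates a.s.

\medskip\noindent{\em Claim.} If $d\geq2$ and $R_n=o((\Log_{d-1}n)^2)$, then
there is no fractional LexRSM of dimension $d$.

\smallskip Suppose that there is one. Let $\pi_j(n)$ be the probability that the
step from $n$ has level $j$, and put
\[
G_j(r)=\sum_{n\geq1,\ R_n\leq r}m_n\big(\pi_1(n)+\dots+\pi_j(n)\big).
\]
We show that $G_1$ is bounded, and that $G_j(r)\leq\Exp_{j-1}(C\sqrt r)$ for
$j\leq d$ and large $r$. The constant $C$ may change from line to line. This
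proves the claim, because $G_d(R_n)\geq n$ whereas
$\Exp_{d-1}(C\sqrt{R_n})<n$ for large $n$.

Fix $j$ and put $f=\eta_j+1$, which also satisfies \eqref{eq:flex}. Let
$J_n=c_n(f(n+1)-f(n))$, so that $J_n-J_{n-1}=m_n(\X_0f(n)-f(n))$.

For $j=1$ we get $J_n-J_{n-1}\leq-m_n\pi_1(n)$. All $J_n$ are non-negative, since
otherwise $R_n\to\infty$ would force $f(n)\to-\infty$. Hence $G_1\leq J_0$.

Let $j\geq2$ and $\kappa_n=\sum_{i<j}\pi_i(n)$. By induction, for large $n$,
\[
m_n\kappa_n\leq G_{j-1}(R_n)\leq\Exp_{d-2}(\Log_{d-1}n)=\Log n .
\]
So $\kappa_n\leq1/6$ for all $n\geq n_0$, for some $n_0$. Given either successor
of $n$, the level is below $j$ with probability at most $3\kappa_n$. Thus
\eqref{eq:flex} gives $(1-3\kappa_n)\X_0f(n)+\pi_j(n)\leq f(n)$. For
$n\geq n_0$, it follows that $f(n+1)\leq4f(n)$ and
\begin{equation}\label{eq:flux}
J_n-J_{n-1}\leq m_n\big(6\kappa_nf(n)-\pi_j(n)\big).
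\end{equation}

We bound $f$ by the Riccati substitution $z_n=J_n^+/f(n)$. For $n\geq n_0$ we
have $z_n\leq3c_n$. For $n>n_0$, inequality \eqref{eq:flux} gives
\[
z_n\leq\frac{z_{n-1}}{1+z_{n-1}/c_{n-1}}+6m_n\kappa_n
\leq z_{n-1}-\frac{z_{n-1}^2}{4c_{n-1}}+6m_n\kappa_n .
\]
Summing yields $\sum_{n_0\leq i<n}z_i^2/c_i\leq4z_{n_0}+24\,G_{j-1}(R_n)$. Also,
$\ln f(i+1)-\ln f(i)\leq z_i/c_i$. By the Cauchy--Schwarz inequality, whenever
$R_n\leq r$ and $r\geq1$,
\[
f(n)\leq B(r):=\exp\Big(C\sqrt{r\,(1+G_{j-1}(r))}\Big).
\]

Let $r$ be large, and let $n$ be the largest index with $R_n\leq r$. There is
$n'\geq n$ with $R_{n'}\leq r+1$ and $J_{n'}\geq-f(n)$. Otherwise, $f$ would be
negative at the first index where $R$ exceeds $r+1$. Summing \eqref{eq:flux} up
to $n'$ gives
\[
G_j(r)\leq C+G_{j-1}(r)+B(r+1)\big(1+6\,G_{j-1}(r+1)\big).
\]
For $j=2$, this is at most $\Exp(C\sqrt r)$, because $G_1$ is bounded. For
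$j\geq3$, the induction hypothesis makes it at most $\Exp_{j-1}(C\sqrt r)$. The
claim follows.

\medskip\noindent{\em A chain for given $d$ and $\alpha$.} Choose
$\alpha'\in(\alpha,2)$ and put $g=(\Log_{d-1})^{\alpha'}$. The function $g$ is
eventually concave, with $g'(x)=x^{-1+o(1)}$ and $g'(x+1)/g'(x)\to1$. For a large
constant $n_1$, the numbers $c_n=1/(g(n+n_1+1)-g(n+n_1))$ therefore meet our
requirements, and $c_n\leq n^2$ for large $n$. Since $R_n\sim g(n)$, the claim
applies.

From a state $k\geq1$, the chain terminates before returning to $k$ with
probability $1/(m_kR_k)$. So the expected number of visits to $k$ is at most
$m_kR_k=O(k^3)$, and the expected time to reach $0$ or $n$ from below $n$ is
$O(n^4)$. For a fixed initial state $i$, we obtain
\[
\Prob_i[T>n^5]\leq R_i/R_n+O(1/n)=O\big((\Log_{d-1}n)^{-\alpha'}\big).
\]
As $\Log_{d-1}(n^5)\leq5\Log_{d-1}n$, this gives
$\Prob_i[\Log_{d-1}T>y]=O(y^{-\alpha'})$. Hence $\Mom(d-1,\alpha,0)$ holds.

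\medskip\noindent{\em A chain for all dimensions.} Start with $c_0=1$ and proceed
in stages. In each stage, double $c_n$ at every index until it reaches a value
$c\geq n$ of our choice, and then keep it constant for $c$ indices. This ensures
that $c_n\geq n/2$. Each stage adds between $1$ and $2$ to $R$, so
$R_n\to\infty$. If the chosen values grow fast enough, then $R_n=o(\Log_kn)$ for
every $k$. The claim then excludes every dimension $d\geq2$. It also excludes
$d=1$, since a zero component can always be appended.\qed

\end{document}
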